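\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ed}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bx}{box}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
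\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gge}{\trianglerighteq}

\title{Exact catalytic relative submajorization of quantum boxes is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformation between boxes, i.e.\ tuples of quantum states acted on by a common channel, may become possible only in the presence of a catalyst. Bunth and Vrana gave a sufficient condition and a necessary condition for this in terms of sandwiched R\'enyi divergences. For majorization of probability vectors, the analogous gap is closed by a theorem of Klimesh and Turgut. We prove that for quantum boxes the existence of a catalyst is undecidable. Here the transformation is exact, and the catalyst is a finite dimensional box, with invertible last component, that is returned unchanged and uncorrelated. The result holds already for pairs of positive definite states with Gaussian rational entries in one fixed, large dimension, and for Gibbs-preserving maps. It follows that the dimension of a catalyst has no computable bound, and that no criterion built from finitely many of the usual families of R\'enyi divergences is necessary and sufficient. On the way we prove that membership in the polynomial hull of the image of a trigonometric polynomial map is undecidable. This also shows that no algorithm can compare a strong converse exponent with a given threshold when the alternative hypothesis is the orbit of a state under a torus.
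\end{abstract}

\section{Introduction}

In the resource theory of asymmetric distinguishability \cite{WW} the objects are tuples of quantum states, called boxes, and a transformation applies the same channel to every member of the tuple. Extending \cite{Renes,PVW}, Bunth and Vrana \cite{BV} consider unnormalized boxes $(\rho_1,\ldots,\rho_m,\sigma)$ and order them by relative submajorization, which for normalized boxes is exact convertibility by a channel. When $m=1$ and both boxes have the same Gibbs state $\sigma$ as their last component, this is convertibility by a Gibbs-preserving map.

An impossible transformation may become possible after both sides are tensored with the same auxiliary object, a catalyst. For majorization of probability vectors, Klimesh \cite{Klimesh} and Turgut \cite{Turgut} determined exactly when this happens. Their inequalities between R\'enyi entropies underlie the second laws of thermodynamics for states without coherence \cite{BHNOW}. For boxes, it is shown in \cite{BV} that certain strict inequalities between sandwiched R\'enyi quantities are sufficient, and that their non-strict forms are necessary. One of them compares the traces, so the sufficient condition never applies to two normalized boxes. For normalized boxes, conditions that are sufficient when strict and necessary when non-strict are known for classical tuples \cite{MPST,FFHT} and for pairs of flat states \cite{VTH}, and the case of a commuting initial pair is treated in \cite{Rubboli}. One might hope that a large enough family of divergences, together with an analysis of the equality cases, will give a quantum version of the Klimesh--Turgut theorem.

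We show that no effective criterion of this kind exists. Throughout, transformations are exact, and a catalyst for pairs is a pair $(\omega,\tau)$ of positive semidefinite matrices with $\omega\neq0$ and $\tau$ invertible. Given a recursively enumerable set $\cL\subseteq\N$, we construct positive definite density matrices $\rho_t,\rho'_t,\sigma_t$ of a fixed size, whose entries are rational functions of $t\in\N$ over $\Q(i)$, with the following properties (Theorem~\ref{thm:main}).
\begin{enumerate}
\item If $t\in\cL$, then there are positive definite states $\omega,\tau$ and a channel $T$ such that
\begin{equation}\label{eq:intro}
T(\rho_t\otimes\omega)=\rho'_t\otimes\omega,\qquad T(\sigma_t\otimes\tau)=\sigma_t\otimes\tau.
\end{equation}
\item If $t\notin\cL$, then \eqref{eq:intro} fails for every catalyst and every channel.
\item For every $t$, the box $(\rho_t,\sigma_t)$ asymptotically relatively submajorizes $(\rho'_t,\sigma_t)$.
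\end{enumerate}
Thus catalytic convertibility is undecidable, and the dimension of the smallest catalyst is not bounded by any computable function of the input. Moreover, the relation is not definable in the real exponential field. This rules out every criterion formed from strict or non-strict inequalities between Petz, sandwiched, geometric or $\alpha$-$z$ divergences (Corollary~\ref{cor:main}). We do not estimate the dimension, which is very large. We make no claim about commuting states, or about approximate, correlated or infinite dimensional catalysis.

Decidability questions in quantum information theory are discussed in \cite{WCP}, and for channel capacities in \cite{BMZ,Qcap}. Scandi and Surace \cite{SS} proved undecidability results for resource theories whose free operations are generated by a given list of channels. In our problem all channels are free, and for a fixed catalyst it is a semidefinite program. We are not aware of an earlier undecidability result for the catalysis of boxes.

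The proof has two parts. The first belongs to complex analysis: we show that it is undecidable whether a point lies in the polynomial hull of the image of a trigonometric polynomial map (Theorem~\ref{thm:hull}). The set is built around a Riemann surface whose boundary passes through a copy of the integer lattice, and we cut a hole in it at every solution of a Diophantine equation. The encoding of integers by periods goes back to Richardson \cite{Richardson}. If there is no solution, then the surface provides an analytic disc through the point. If there is one, then a polynomial separates the point from the set.

In the second part we turn the disc into a monotone that excludes all catalysts, and the polynomial into a catalyst. We arrange that the geometric R\'enyi divergence of order $2$ is conserved. As is known from the theory of maximal $f$-divergences \cite{Matsumoto,HM}, this forces a conservation law on the Kraus operators, and the problem becomes one about energy-preserving maps in the sense of \cite{CY}. The monotone is built from the spectral factorization of Wiener and Masani \cite{WM}, which plays the role of a matrix geometric mean. The idea of obtaining monotones from geometric means is taken from \cite{BV2}, and the decomposition into modes from \cite{MS}. The catalyst comes from P\'olya's theorem on positive forms, used in the spirit of the Vergleichsstellens\"atze of Fritz \cite{Fritz}.

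In Section~\ref{sec:preliminaries} we recall boxes and the classical theorems that we use. Section~\ref{sec:graded} introduces graded operators and relates them to boxes, and Section~\ref{sec:monotones} constructs monotones for them. Section~\ref{sec:hulls}, which does not use the preceding two sections, is about polynomial hulls. The main theorem is proved in Section~\ref{sec:catalysis}, and Section~\ref{sec:discrimination} contains an application to composite hypothesis testing.

\section{Preliminaries}\label{sec:preliminaries}

All Hilbert spaces are finite dimensional. Following \cite{BV}, a \emph{box} is a tuple $(\rho_1,\ldots,\rho_m,\sigma)$ of positive semidefinite operators with $\sigma$ invertible. Boxes are added by direct sum and multiplied by tensor product. We write $(\rho_1,\ldots,\rho_m,\sigma)\succcurlyeq(\rho'_1,\ldots,\rho'_m,\sigma')$ if some completely positive trace nonincreasing map $T$ satisfies $T(\rho_i)\ge\rho'_i$ for all $i$ and $T(\sigma)\le\sigma'$. If corresponding components have equal traces, then $T$ can be chosen to be a channel for which all of these are equalities \cite[Proposition 3.3]{BV}. The \emph{asymptotic} relation $x\succsim y$ means that $x^n\succcurlyeq y^n$ holds after the first $m$ components of $x^n$ are multiplied by $2^{o(n)}$.

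\begin{definition}
A \emph{catalyst} is a box all of whose components are nonzero. We write $x\succcurlyeq_c y$ if $zx\succcurlyeq zy$ for some catalyst $z$.
\end{definition}

\begin{remark}\label{rem:pairwise}
The relation $(\rho_1,\ldots,\rho_m,\sigma)\succcurlyeq_c(\rho'_1,\ldots,\rho'_m,\sigma')$ holds iff $(\rho_i,\sigma)\succcurlyeq_c(\rho'_i,\sigma')$ for every $i$. One direction is clear. For the other, given catalysts $(\omega_i,\tau_i)$ for the pairs, take $\tau=\bigoplus_i\tau_i$, place $\omega_i$ in the $i$th block, and apply the $i$th map on that block.
\end{remark}
We therefore take $m=1$ from now on.

We will use four classical results. The first two are the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat} and the theorem of P\'olya \cite{Polya}.

\begin{theorem}\label{thm:DPRM}
For every recursively enumerable $\cL\subseteq\N$ there is a polynomial $Q$ with integer coefficients such that $t\in\cL$ iff $Q(t,n)=0$ for some integer vector $n$.
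\end{theorem}

\begin{theorem}\label{thm:Polya}
If a real homogeneous polynomial $F(x_1,\ldots,x_k)$ is positive on the standard simplex, then $(x_1+\cdots+x_k)^nF$ has nonnegative coefficients for all large $n$.
\end{theorem}

The \emph{polynomial hull} $\widehat K$ of a compact set $K\subseteq\C^q$ consists of the points $p$ such that $|f(p)|\le\max_K|f|$ for every polynomial $f$. The next statement is the equality of the holomorphic and plurisubharmonic hulls on a Stein manifold, applied to a polynomial polyhedron around $\widehat K$ and combined with the Oka--Weil theorem (see \cite{Hormander} and \cite[Section 2]{DF}).

\begin{theorem}\label{thm:psh}
Let $\cM\subseteq\C^q$ be a smooth affine variety and $K\subseteq\cM$ compact. If $\psi$ is continuous and plurisubharmonic on a neighbourhood of $\widehat K$ in $\cM$, then $\max_{\widehat K}\psi=\max_K\psi$.
\end{theorem}

Let $\D$ be the open unit disc and $\T$ the unit circle. Integrals over $\T$ are taken with respect to the uniform probability measure, and functions in the Hardy space $H^2$ are identified with their radial limits. A \emph{disc attached to $K$ with centre $p$} is a bounded holomorphic map $\gamma:\D\to\C^q$ with $\gamma(0)=p$ and $\gamma(\zeta)\in K$ for almost every $\zeta\in\T$. The last result is the factorization theorem of \cite{WM,HL}.

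\begin{theorem}\label{thm:WM}
Let $W$ be a measurable function on $\T$ with positive definite values, such that $W$ and $W^{-1}$ are bounded. Then $W=FF^*$ almost everywhere, where $F$ and $F^{-1}$ are bounded holomorphic matrix functions on $\D$.
\end{theorem}

The operator $M=F(0)F(0)^*$ will be called the \emph{mean} of $W$. It satisfies
\begin{align}
\langle x,Mx\rangle&=\min\Big\{\int\langle g,Wg\rangle:\ \bar g\in H^2,\ g(0)=x\Big\},\label{eq:mean}\\
\langle x,M^{-1}x\rangle&=\min\Big\{\int\langle\beta,W^{-1}\beta\rangle:\ \beta\in H^2,\ \beta(0)=x\Big\}.\label{eq:inversemean}
\end{align}
Indeed, $\norm{F^*g}^2$ and $\norm{F^{-1}\beta}^2$ are subharmonic, and $F^*g$ and $F^{-1}\beta$ can be made constant. In particular $M$ does not depend on the choice of $F$. It follows that taking the mean commutes with direct sums, tensor products and multiplication by positive constants.

\section{The semiring of graded operators}\label{sec:graded}

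A \emph{graded operator} is a pair $a=(A,G)$ of positive semidefinite operators on the same Hilbert space. It is \emph{regular} if both are invertible. The eigenvalues $\lambda$ of $A$ are called \emph{grades}, the spectral projections are denoted by $P_\lambda$, and the numbers $\Tr P_\lambda G$ are the \emph{weights} of $a$. Graded operators are added by direct sum and multiplied by tensor product, and $\alpha a=(A,\alpha G)$ for $\alpha\ge0$. We write $[\lambda]$ for the graded operator $(\lambda,1)$ on $\C$, and
\begin{equation}
\bar a=\sum_\lambda(\Tr P_\lambda G)\,[\lambda].
\end{equation}

\begin{definition}
We write $(A,G)\gge(A',G')$ if $\Phi(G)=G'$ for a trace nonincreasing map $\Phi(X)=\sum_iK_iXK_i^*$ which is \emph{graded}, meaning that $K_iA=A'K_i$ for all $i$.
\end{definition}

This preorder is compatible with sums, products and scalar multiples. Adding the outputs of several maps shows that
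\begin{equation}\label{eq:adding}
a_j\gge(A,G_j)\text{ for all }j\quad\implies\quad\sum_ja_j\gge\Big(A,\sum_jG_j\Big).
\end{equation}
We identify $a$ and $b$ when $a\gge b\gge a$. Then $\alpha a+\alpha'a=(\alpha+\alpha')a$, so graded operators can be substituted into polynomials with nonnegative real coefficients. The operation $a\mapsto\bar a$ commutes with such substitutions.

\begin{lemma}\label{lem:cancel}
Let $a,b,e$ be graded operators.
\begin{enumerate}
\item If $a+e\gge b+e$, then $a\gge b$.
\item If $a\gge b$, then $a+\bar b\gge b+\bar a$. In particular $a\gge\bar a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By induction $na+e\gge nb+e$, hence $a+\frac1ne\gge b+\frac1ne$. The Hilbert spaces and gradings in the last relation do not depend on $n$, and the graded trace nonincreasing maps between them form a compact set. A limit point shows that $a+0e\gge b+0e$, that is, $a\gge b$.

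(ii) Let $K_i$ be the Kraus operators of a map showing $a\gge b$. The operator $I-\sum_iK_i^*K_i$ commutes with the grading of $a$. Hence the map can be completed to a graded channel by a branch that measures the grade and records it in an additional direct summand. Graded channels preserve the weights, so $a\gge b+e$ with $e=\bar e$ and $\bar b+e=\bar a$. Now add $\bar b$ to both sides.
\end{proof}

When $G$ is invertible, we associate with $a=(A,G)$ the box
\begin{equation}
\bx(a)=(G^{1/2}AG^{1/2},G).
\end{equation}
Every box with $m=1$ arises in this way, and $\bx$ respects sums and products. For elements with equal weights it reverses the order. This is a version of the equality condition for maximal $f$-divergences \cite{Matsumoto,HM}.

\begin{proposition}\label{prop:duality}
Let $a=(A,G)$ and $a'=(A',G')$ have the same weights, with $G$ and $G'$ invertible. Then $\bx(a')\succcurlyeq\bx(a)$ iff $a\gge a'$.
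\end{proposition}
\begin{proof}
Corresponding components of the two boxes have equal traces, so the first relation means that a channel takes $\bx(a')$ exactly to $\bx(a)$. Write its Kraus operators as $G^{1/2}K_i^*G'^{-1/2}$. Trace preservation and the two required equalities become
\begin{equation}\label{eq:Kraus}
\sum_iK_iGK_i^*=G',\qquad\sum_iK_i^*K_i=I,\qquad\sum_iK_i^*A'K_i=A.
\end{equation}
These imply
\begin{equation}
\sum_i\Tr G(A'K_i-K_iA)^*(A'K_i-K_iA)=\Tr G'A'^2-\Tr GA^2=0,
\end{equation}
so $K_iA=A'K_i$ and $a\gge a'$. Conversely, let $K_i$ be the Kraus operators of a map showing $a\gge a'$. Since $\Tr G=\Tr G'$ and $G$ is invertible, $\sum_iK_i^*K_i=I$, and \eqref{eq:Kraus} follows.
\end{proof}

\section{A family of monotones}\label{sec:monotones}

In this section all graded operators are regular. Let $p_0=2,p_1,\ldots,p_k$ be the first $k+1$ primes. Their logarithms are linearly independent over $\Q$, so we can fix group homomorphisms $\nu_0,\ldots,\nu_k:(\R_{>0},\cdot)\to(\R,+)$ with $\nu_i(p_j)=\delta_{ij}$. For $a=(A,G)$ we call the eigenvalues of $\nu_0(A)$ \emph{levels}, denote the projection onto level $\mu$ by $\Pi_\mu$, and put
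\begin{equation}
U(\theta)=\exp\Big(i\sum_{j=1}^k\theta_j\nu_j(A)\Big)\qquad(\theta\in\R^k).
\end{equation}
The Kraus operators of a graded map intertwine the projections $\Pi_\mu$ and the unitaries $U(\theta)$.

Consider the block Cholesky factorization $G=R^*\Delta R$, in which $\Delta$ preserves the level and $R-I$ strictly lowers it. For a vector $x$ of level $\mu$,
\begin{equation}\label{eq:Schur}
\langle x,\Delta x\rangle=\min_y\langle x+y,G(x+y)\rangle,
\end{equation}
where $y$ ranges over the span of the levels below $\mu$. Thus $\Delta$ is unique. Now fix a measurable function $\ell:\T\to\R^k$, and let $M(a)$ be the mean of
\begin{equation}
W(\zeta)=U(\ell(\zeta))^*\,\Delta\,U(\ell(\zeta)).
\end{equation}

\begin{lemma}\label{lem:M}
The map $M$ commutes with direct sums, tensor products and positive scalar multiples. If $\Phi$ is graded and $\Phi(G)=G'$, then $\Phi(M(A,G))\le M(A',G')$.
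\end{lemma}
\begin{proof}
Levels add under tensor products, so a direct sum or tensor product of factorizations $R^*\Delta R$ is a factorization of the same form. This gives the first claim.

Let $K_i$ be the Kraus operators of $\Phi$. If $y$ is the minimizer in \eqref{eq:Schur} for $G'$ and $x$, then $K_i^*y$ is admissible for $G$ and $K_i^*x$. Summing over $i$ gives $\Phi(\Delta)\le\Delta'$, and hence $\Phi(W)\le W'$ pointwise. In the same way, if $g$ is the minimizer in \eqref{eq:mean} for $W'$ and $x$, then $K_i^*g$ is admissible for $W$ and $K_i^*x$. Summing over $i$ proves the second claim.
\end{proof}

For $s\ge0$ let $G_s=\sum_\mu\Pi_\mu G\Pi_{\mu+s}$. The \emph{width} of $a$ is the largest $s$ with $G_s\neq0$. We define a finitely supported measure on the multiplicative group $\R_{>0}$ by
\begin{equation}
f_s(a)=\sum_\lambda\Tr\big(P_\lambda\,G_s^*M(a)^{-1}G_s\big)\,\delta_\lambda .
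\end{equation}

\begin{proposition}\label{prop:f}
The maps $f_s$ are additive and positively homogeneous, and have the following properties.
\begin{enumerate}
\item If $a$ has width $s$, then $f_s(a)\neq0$.
\item If $a$ and $a'$ have widths at most $s$ and $s'$, then $aa'$ has width at most $s+s'$, and $f_{s+s'}(aa')$ is the convolution $f_s(a)*f_{s'}(a')$.
\item If $a\gge a'$, then $f_s(a)-f_s(a')$ is a nonnegative measure.
\end{enumerate}
\end{proposition}
\begin{proof}
Additivity and homogeneity follow from Lemma~\ref{lem:M}, and (i) is clear. In (ii) we have $(G\otimes G')_{s+s'}=G_s\otimes G'_{s'}$, and Lemma~\ref{lem:M} applies again.

For (iii), write $M=M(a)$ and $M'=M(a')$, and let $\Phi$ show $a\gge a'$. Then $\Phi(G_s)=G'_s$. By complete positivity and Lemma~\ref{lem:M},
\begin{equation}
\begin{bmatrix}M&G_s\\G_s^*&G_s^*M^{-1}G_s\end{bmatrix}\ge0\quad\implies\quad
\begin{bmatrix}M'&G'_s\\G'^*_s&\Phi(G_s^*M^{-1}G_s)\end{bmatrix}\ge0.
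\end{equation}
Thus $G'^*_sM'^{-1}G'_s\le\Phi(G_s^*M^{-1}G_s)$. Take the trace against $P'_\lambda$ and use $\Phi^*(P'_\lambda)\le P_\lambda$.
\end{proof}

\section{Undecidability of polynomial hulls}\label{sec:hulls}

The goal of this section is the following dichotomy. In its second case $0$ belongs to the hull by the maximum principle, so membership in the hull is undecidable.

\begin{theorem}\label{thm:hull}
Let $\cL\subseteq\N$ be recursively enumerable. There are $k,q,L\ge1$ and maps
\begin{equation}\label{eq:P}
P_t(\theta)=\sum_{\alpha\in\cA}C_\alpha(t)e^{i\alpha\cdot\theta},\qquad\cA=\{-L,\ldots,L\}^k,
\end{equation}
from $\R^k$ to $\C^q$, with $C_\alpha\in\Q(i)[t]^q$, such that the following hold for $t\in\N$.
\begin{enumerate}
\item If $t\in\cL$, then $0$ is not in the polynomial hull of $P_t(\R^k)$.
\item If $t\notin\cL$, then there is a disc attached to $P_t(\R^k)$ with centre $0$.
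\end{enumerate}
\end{theorem}

Fix a polynomial $Q(t,n_1,\ldots,n_{l-1})$ as in Theorem~\ref{thm:DPRM}, of total degree $e$.

\subsection{A Riemann surface}

The set $\Theta=\{\vartheta\in\C:|\sin\vartheta|<2\}$ is the region between the two real analytic, $\pi$-periodic curves given by $\sinh^2(\im\vartheta)=4-\sin^2(\re\vartheta)$. Let $\chi$ be the conformal map of $\Theta$ onto the strip $|\im w|<1$ with $\chi(0)=0$ and $\chi'(0)>0$, and let $\kappa=\chi(\pi/2)$.

By uniqueness of the conformal map, $\chi$ is odd and commutes with complex conjugation. In particular it is increasing on $\R$, and $\kappa>0$. Uniqueness also gives $\chi(\vartheta+\pi)-\chi(\pi)=\chi(\vartheta)$, and at $\vartheta=-\pi/2$ we find $\chi(\pi)=2\kappa$. Thus
\begin{equation}\label{eq:period}
\chi(\vartheta+\pi)=\chi(\vartheta)+2\kappa,\qquad\chi(\pi-\bar\vartheta)=2\kappa-\overline{\chi(\vartheta)}.
\end{equation}
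By the reflection principle and periodicity, $\chi$ extends holomorphically, with bounded imaginary part, to $\{|\sin\vartheta|<2+\epsilon\}$ for some $\epsilon>0$. On $\partial\Theta$ we have $\im\chi(\vartheta)=\sign\im\vartheta$.

The solutions of $\sin\vartheta=2$ are $\pi/2+2\pi n\pm i\operatorname{arcosh}2$, and by \eqref{eq:period} they are mapped to $\kappa(4n+1)\pm i$. They are simple zeros of $\sin\vartheta-2$. As $\partial\Theta$ is compact modulo $2\pi$, there is a constant $c_1$ with
\begin{equation}\label{eq:Lipschitz}
\dist\big(\re\chi(\vartheta),\kappa(4\Z+1)\big)\le c_1|\sin\vartheta-2|\qquad(\vartheta\in\partial\Theta).
\end{equation}

Consider the curves
\begin{equation}
\begin{aligned}
\cX&=\{(z,y)\in\C^{1+l}:\ y_j^2=1-4z^{2j}\text{ for all }j\},\\
\tilde\cX&=\{(z,\vartheta)\in\C^{1+l}:\ \sin\vartheta_j=2z^j\text{ for all }j\}.
\end{aligned}
\end{equation}
The $j$th equation branches over the points $z^{2j}=1/4$. These points lie in $\D$ and are different for different $j$, so both curves are smooth. The map $\varpi(z,\vartheta)=(z,\cos\vartheta_1,\ldots,\cos\vartheta_l)$ is a covering $\tilde\cX\to\cX$ with deck group $(2\pi\Z)^l$. Let $\tilde X\subseteq\tilde\cX$ be the part where $|z|<1$. Its boundary $\partial\tilde X$ is the part where $|z|=1$.

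The surface $\tilde X$ is connected. Indeed, its fibre over $z=0$ is $(\pi\Z)^l$. Consider a loop that runs from $0$ along a radius, with small detours at the other branch points, once around a root of $2z^j=\pm1$ and back the same way. It fixes $\vartheta_i$ for $i\neq j$. On $\vartheta_j$ it exchanges the two multiples of $\pi$ next to each solution of $\sin\vartheta=\pm1$. These permutations generate a group that is transitive on the fibre.

We embed $\mathcal{W}=\mathbb{P}^1\setminus\{\pm2i\}$ in $\C^2$ by the coordinates $s=1/(w+2i)$ and $s'=1/(w-2i)$. Its image is the smooth curve $s'-s=4iss'$. Let $\cM=\cX\times\mathcal{W}^l\subseteq\C^{1+3l}$, and define the compact set
\begin{equation}
K=\big\{(z,y,w)\in\cM:\ |z|=1,\text{ and }w_j=\infty\text{ or }\im w_j=-\sign\im(y_j\bar z^j)\text{ for all }j\big\}.
\end{equation}
Writing $\chi(\vartheta)=(\chi(\vartheta_1),\ldots,\chi(\vartheta_l))$, we map a neighbourhood of the closure of $\tilde X$ to $\cM$ by
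\begin{equation}
\iota(z,\vartheta)=(\varpi(z,\vartheta),\chi(\vartheta)).
\end{equation}
This map is bounded on $\tilde X$. Since $\im(\cos\vartheta\,\overline{\sin\vartheta})=-\frac12\sinh(2\im\vartheta)$, it takes $\partial\tilde X$ into $K$. The point $p=\iota(0,0)$ has Gaussian rational coordinates.

\subsection{Removing the solutions}

Fix rational numbers $\kappa_\pm$ with $\kappa/2<\kappa_-<\kappa<\kappa_+<2\kappa$, and a large integer $c_0$. Let $U_t$ be the set of points of $K$ at which all $w_j$ are finite and the numbers $x_j=\re w_j$ satisfy
\begin{equation}\label{eq:U}
\kappa_-<x_l<\kappa_+,\qquad Q(t,\xi)^2+c_0^2(1+t)^{2e}(1+\norm{\xi}^2)^e|z-1|^2<\tfrac14,
\end{equation}
where $\xi_j=(x_j/x_l-1)/4$ for $j<l$. It is open in $K$, so $K_t=K\setminus U_t$ is compact.

\begin{lemma}\label{lem:U}
If $c_0$ is large enough, then for every $t\in\N$ the set $\iota(\partial\tilde X)$ meets $U_t$ iff $t\in\cL$.
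\end{lemma}
\begin{proof}
If $Q(t,n)=0$, then $\iota(\partial\tilde X)$ contains a point with $z=1$, $x_l=\kappa$ and $x_j=\kappa(4n_j+1)$ for $j<l$. This point lies in $U_t$.

Conversely, take a point in the intersection and let $\delta=|z-1|$, so that $\delta<1/c_0$. By \eqref{eq:Lipschitz} there are integers $n_1,\ldots,n_l$ with $|x_j-\kappa(4n_j+1)|\le2lc_1\delta$. For large $c_0$ the first condition in \eqref{eq:U} forces $n_l=0$. From
\begin{equation}
4(\xi_j-n_j)=\frac{x_j}{x_l}\Big(1-\frac{x_l}{\kappa}\Big)+\Big(\frac{x_j}{\kappa}-4n_j-1\Big)
\end{equation}
we get $\norm{\xi-n}\le c_2\delta(1+\norm{\xi})$ for $n=(n_1,\ldots,n_{l-1})$. The mean value theorem then gives
\begin{equation}
|Q(t,\xi)-Q(t,n)|\le c_3(1+t)^e(1+\norm{\xi}^2)^{e/2}\delta,
\end{equation}
with $c_2,c_3$ independent of $t$ and $c_0$. If $c_0\ge c_3$, then \eqref{eq:U} implies $|Q(t,n)|<1$, so $Q(t,n)=0$.
\end{proof}

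\begin{proposition}\label{prop:disc}
If $t\notin\cL$, then there is a disc attached to $K_t$ with centre $p$.
\end{proposition}
\begin{proof}
The surface $\tilde X$ carries a nonconstant bounded holomorphic function, so it has a universal covering $\varphi:\D\to\tilde X$ with $\varphi(0)=(0,0)$. The bounded map $\varpi\circ\varphi$ has radial limits almost everywhere. It is a covering of $\varpi(\tilde X)$, so no such limit lies in $\varpi(\tilde X)$, since otherwise the radius would converge inside $\D$. As $\varpi$ is a covering, $\varphi$ then has radial limits in $\partial\tilde X$ almost everywhere. By Lemma~\ref{lem:U}, $\iota\circ\varphi$ is the required disc.
\end{proof}

\begin{proposition}\label{prop:separate}
If $t\in\cL$, then $p\notin\widehat{K_t}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:U} and the openness of $U_t$, there are an open arc $I\subseteq\partial\tilde X$ and $\delta>0$ such that
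\begin{equation}\label{eq:hole}
(\varpi(z,\vartheta),\chi(\vartheta)+\beta)\in U_t\qquad\text{for }(z,\vartheta)\in I,\ \beta\in\R^l,\ \norm{\beta}<\delta.
\end{equation}
Since $\tilde X$ is connected, there is a path in $\tilde\cX$ that starts at $(0,0)$, meets $\partial\tilde X$ only in $I$, and ends at a point with $|z|>1$. Let $\Omega$ be a smoothly bounded, relatively compact, connected neighbourhood of this path with $\Omega\cap\partial\tilde X\subseteq I$. Take the Green function of $\Omega$ with pole at the endpoint, and extend it by zero. For small $\epsilon>0$, a positive multiple $g$ of it is continuous and subharmonic on the part of $\tilde\cX$ where $|z|<1+\epsilon$, and there it satisfies
\begin{equation}
0\le g\le1,\qquad g(0,0)>0,\qquad g=0\text{ on }\partial\tilde X\setminus I.
\end{equation}

For $(z,y)\in\cX$ with $|z|<1+\epsilon$ and $w\in\C^l$, define
\begin{equation}
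\psi_0(z,y,w)=\max_{\vartheta:\,\varpi(z,\vartheta)=(z,y)}\Big[g(z,\vartheta)-\delta^{-2}\re\sum_j\big(w_j-\chi(\vartheta_j)\big)^2\Big].
\end{equation}
The deck group translates $\chi(\vartheta)$ by the real lattice $(4\kappa\Z)^l$. Hence locally only finitely many terms matter, and $\psi_0$ is continuous and plurisubharmonic. It is bounded above on the subset $\mathcal{N}_1$ where $|\im w_j|<3/2$ for all $j$. Moreover $\psi_0(p)\ge g(0,0)>0$.

At a point of $K$ with finite $w$, each vector $\beta=w-\chi(\vartheta)$ in the maximum is real, and the corresponding term is $g(z,\vartheta)-\norm{\beta}^2/\delta^2$. If this is positive, then $(z,\vartheta)\in I$ and $\norm{\beta}<\delta$, so the point is in $U_t$ by \eqref{eq:hole}. Therefore $\psi_0\le0$ on $K_t\cap\mathcal{N}_1$.

It remains to deal with $w_j=\infty$, that is, $s_j=0$. On $\mathcal{N}_1$ put
\begin{equation}
\psi=\max\Big\{0,\ \psi_0+\eta\sum_j\ln|s_j|\Big\},
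\end{equation}
with $\eta>0$ so small that $\psi(p)>0$. Since $\psi_0$ and the $|s_j|$ are bounded above on $\mathcal{N}_1$, there is an $r>0$ such that $\psi$ vanishes on the intersection of $\mathcal{N}_1$ with $\mathcal{N}_2=\{\min_j|s_j|<r\}\subseteq\cM$. So $\psi$ extends by zero to a continuous plurisubharmonic function on $\mathcal{N}_1\cup\mathcal{N}_2$. It vanishes on $K_t$, because $|s_j|\le1$ there.

The condition that $w_j=\infty$ or $|\im w_j|\le1$ is equivalent to the two inequalities $|2s_j+i|\le1$ and $|2s'_j-i|\le1$. These and $|z|\le1$ hold on $K_t$, and therefore on $\widehat{K_t}$. Hence $\widehat{K_t}\subseteq\mathcal{N}_1\cup\mathcal{N}_2$, and Theorem~\ref{thm:psh} gives $p\notin\widehat{K_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
We first describe $K_t$ by equations. Write the first condition in \eqref{eq:U} as $(x_l-\kappa_-)(\kappa_+-x_l)>0$, and multiply the second by $x_l^{2e}$. Substitute $x_j=\re s_j/|s_j|^2$, and multiply both by a high power of $\prod_j|s_j|^2$. We obtain $U_t=K\cap\{h_1>0,\ h_2>0\}$, where $h_1,h_2$ are polynomials over $\Q$ in $t$ and the real coordinates of $\C^{1+3l}$ that vanish whenever some $s_j=0$. With auxiliary real variables $\varepsilon_j$, $r_j$ and $r_0$, the set $K_t$ is the projection of the set defined by the equations of $\cM$ together with
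\begin{equation}
\begin{gathered}
|z|^2=1,\qquad\varepsilon_j^2=1,\qquad\varepsilon_j\im(y_j\bar z^j)+r_j^2=0,\\
\im s_j+(2+\varepsilon_j)|s_j|^2=0,\qquad(h_1+r_0^2)(h_2+r_0^2)=0.
\end{gathered}
\end{equation}
Let $E_t\ge0$ be the sum of the squared moduli of all these equations. It is a polynomial over $\Q$ in $t$ and $k$ real variables. Its zero set lies in $[-R_t,R_t]^k$, where $R_t$ is a suitable polynomial in $t$ with positive integer coefficients. Let $\operatorname{pr}:\R^k\to\C^{1+3l}$ be the projection, and set
\begin{equation}
P_t(\theta)=\big(\operatorname{pr}(x)-p,\ E_t(x)\big),\qquad x=R_t(\cos\theta_1,\ldots,\cos\theta_k).
\end{equation}
This has the form \eqref{eq:P}. Its last coordinate is nonnegative, and the part of the image where it vanishes is $(K_t-p)\times\{0\}$. So (ii) follows from Proposition~\ref{prop:disc}.

For (i), Proposition~\ref{prop:separate} gives a polynomial $f$ with $f(0)=1$ and $|f|<1$ on $K_t-p$. If $c$ is larger than all values of the last coordinate and $n$ is large, then the polynomial $(x',x'')\mapsto f(x')(1-x''/c)^n$ has modulus less than $1$ on $P_t(\R^k)$ and value $1$ at $0$.
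\end{proof}

\section{Undecidability of catalytic relative submajorization}\label{sec:catalysis}

Fix $\cL$ and $P_t$ as in Theorem~\ref{thm:hull}. Adding an unused variable, we may assume that $k$ is even, so that $|\cA|$ is a square. We suppress $t$ from the notation where possible.

Let $V=\C^\cA\oplus\C^q$, with elements $(v,w)$. Give the coordinate $v_\alpha$ the grade $p_1^{\alpha_1}\cdots p_k^{\alpha_k}$ and all coordinates of $w$ the grade $1$. Then $U(\theta)$ multiplies $v_\alpha$ by $e^{i\alpha\cdot\theta}$ and fixes $w$. Put $Cv=\sum_\alpha C_\alpha v_\alpha$ and define
\begin{equation}\label{eq:Sigma}
S(v,w)=\big(|\cA|^{-1/2}v,\ \eta(w-Cv)\big),\qquad\Sigma=(S^*S)^{-1},\qquad b=(\mathbf 1,0)\in V,
\end{equation}
where $\mathbf 1$ is the all-ones vector. Here $1/\eta$ is a polynomial in $t$ with positive integer coefficients, so large that $\eta^2(1+\norm{C}^2)\le1/2$. This ensures $\Sigma\ge I$.

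We use four regular graded operators of width $1$. For $H>1$ let
\begin{equation}
\xi_H=\left(\begin{bmatrix}1&0\\0&2\end{bmatrix},\Xi_H\right),\qquad\Xi_H=\begin{bmatrix}1&1\\1&H\end{bmatrix},
\end{equation}
with basis vectors $|0\rangle,|1\rangle$. Put $g_0=\xi_2$, $g_1=\xi_5$ and $g_2=[2]\xi_2$. The last one, $g_3$, acts on $V\oplus\C$, where the new basis vector $o$ has grade $2$, and its second component is
\begin{equation}
\begin{bmatrix}\Sigma&b\\b^*&H_0\end{bmatrix},\qquad H_0=\norm{Sb}^2+1.
\end{equation}

The two cases of Theorem~\ref{thm:hull} lead to opposite conclusions about $g_3$.

\begin{lemma}\label{lem:values}
If $t\notin\cL$, then $\ell$ can be chosen so that $f_1(g_0)=f_1(g_1)=f_1(g_3)=\delta_2$ and $f_1(g_2)=\delta_4$.
\end{lemma}
\begin{proof}
For $g_0,g_1,g_2$ the lowest level is one dimensional and $M=1$ on it, which gives their values for every $\ell$. For $g_3$ we have $f_1(g_3)=\langle b,M^{-1}b\rangle\delta_2$, where $M$ is the mean of $W=U(\ell)^*\Sigma U(\ell)$.

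Let $\gamma$ be a disc attached to $P_t(\R^k)$ with centre $0$. A continuous map on a compact metric space has a Borel right inverse, so there is a measurable $\ell$ with $P_t(\ell(\zeta))=\gamma(\zeta)$ almost everywhere. The function $\beta=(\mathbf 1,\gamma)$ belongs to $H^2$ and satisfies
\begin{equation}\label{eq:beta}
\beta(0)=b,\qquad\langle\beta,W^{-1}\beta\rangle=\norm{SU(\ell)\beta}^2=1+\eta^2\norm{\gamma-P_t(\ell)}^2=1
\end{equation}
almost everywhere. For any $(v,w)\in H^2$ with value $b$ at $0$, the integral in \eqref{eq:inversemean} is at least $\int\norm{v}^2/|\cA|\ge1$. Hence $\langle b,M^{-1}b\rangle=1$.
\end{proof}

\begin{lemma}\label{lem:vector}
If $t\in\cL$, then for some $N\ge3$ there is a vector $\phi\in V^{\otimes N}$ of grade $1$ with
\begin{equation}
\langle\phi,b^{\otimes N}\rangle=2,\qquad\norm{\phi}^2\le\langle\phi,\Sigma^{\otimes N}\phi\rangle\le1.
\end{equation}
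\end{lemma}
\begin{proof}
There is a polynomial $f$ with $f(0)=1$ and $|f|<1/2$ on $P_t(\R^k)$. Its homogenization $\tilde f(v,w)=v_0^{\deg f}f(w/v_0)$ is invariant under all $U(\theta)$, and $\tilde f(b)=1$. On the ellipsoid $\mathcal{E}=\{x\in V:\norm{Sx}\le1\}$ consider
\begin{equation}
h_\theta(v,w)=\frac1{|\cA|}\sum_\alpha e^{-i\alpha\cdot\theta}v_\alpha,\qquad h=\max_\theta|h_\theta|.
\end{equation}
By the Cauchy--Schwarz inequality $h\le1$ on $\mathcal{E}$. Equality forces $v_\alpha=\zeta e^{i\alpha\cdot\theta}$ for some $\theta$ and $|\zeta|=1$, and then $w=Cv=\zeta P_t(\theta)$. At such points $|\tilde f|<1/2$. By compactness there is an even $n\ge2$ such that $h^n|\tilde f|\le1/2$ on $\mathcal{E}$.

For $j\ge1$ let
\begin{equation}
F_j=\tilde f^j\int_{[0,2\pi]^k}h_\theta^{nj}\frac{\ed\theta}{(2\pi)^k}.
\end{equation}
This is an invariant homogeneous polynomial of degree $N=j(n+\deg f)$, and $|F_j|\le2^{-j}$ on $\mathcal{E}$. The value $F_j(b)$ is the probability that $nj$ independent uniform elements of $\cA$ sum to zero. Since $\cA=-\cA$, it equals the sum of the squared probabilities of the values of a sum of $nj/2$ such elements. Hence $F_j(b)\ge(njL+1)^{-k}$.

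Write $F_j(x)=\langle\phi_j,x^{\otimes N}\rangle$ with $\phi_j$ symmetric. By invariance, $\phi_j$ has grade $1$. The average of $\ketbra{x}{x}^{\otimes N}$ over unit vectors is the normalized projection onto the symmetric subspace, and $\Sigma^{1/2}$ maps unit vectors into $\mathcal{E}$. Therefore
\begin{equation}
\langle\phi_j,\Sigma^{\otimes N}\phi_j\rangle\le(N+1)^{\dim V}4^{-j},
\end{equation}
and $\phi=2\phi_j/F_j(b)$ has the required properties for large $j$.
\end{proof}

Let $c_\lambda=[\lambda]$, where $\lambda$ runs through the finitely many grades of $g_0,\ldots,g_3$. From now on we also regard the $g_i$ and $c_\lambda$ as indeterminates, so that $\bar g_i$ is a linear form in the $c_\lambda$. Let $\cP$ be the set of real polynomials $F-F'$ such that $F$ and $F'$ have nonnegative coefficients and $F\gge F'$ after substitution. By Lemma~\ref{lem:cancel}(i), this condition does not depend on how the polynomial is written as such a difference. The set $\cP$ is closed under addition, and under multiplication by polynomials with nonnegative coefficients. By Lemma~\ref{lem:cancel}(ii) it contains
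\begin{equation}
D_i=g_i-\bar g_i\qquad(i=0,1,2,3).
\end{equation}
We denote by $\star$ the point at which all $g_i=1$ and all $c_\lambda=0$.

\begin{lemma}\label{lem:relation}
If $t\in\cL$, then $\cP$ contains a homogeneous polynomial $Y_0$ of degree at least $3$ with $Y_0(\star)<0$.
\end{lemma}
\begin{proof}
Take $N$ and $\phi$ from Lemma~\ref{lem:vector}. Call a homogeneous polynomial of degree $N$ \emph{negligible} if its coefficients are nonnegative and each of its monomials contains some $c_\lambda$. We first show that
\begin{equation}\label{eq:step1}
\tfrac12g_3^N+J\gge\xi_H^N,\qquad H=\max\{H_0,\,4^{2N+1}\},
\end{equation}
for a negligible $J$. The entries of $\Xi_H^{\otimes N}$ are indexed by words $x,y\in\{0,1\}^N$ and equal $H^{(|x|+|y|-d(x,y))/2}$, where $|x|$ is the number of ones and $d$ is the Hamming distance. We produce this matrix as a sum of three kinds of terms, using \eqref{eq:adding}.

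First, the graded contraction $\ketbra{0^N}{\phi}+\ketbra{1^N}{o^{\otimes N}}$ takes $\frac12g_3^N$ to a matrix supported on the words $0^N$ and $1^N$. Its off-diagonal entries have the required value $1$, and its diagonal entries are at most $\frac12$ and $\frac12H^N$.

Second, let $\{x,y\}$ be any other pair of distinct words, with $|x|\le|y|$. Then $j=|y|-|x|$ is less than $N$. To the negligible monomial $g_0^jc_2^{|x|}c_1^{N-|y|}$ apply the graded Kraus operator
\begin{equation}
H^{-d(x,y)/4}\big(H^{|x|/2}\ketbra{x}{0^j}+H^{|y|/2}\ketbra{y}{1^j}\big).
\end{equation}
It need not be a contraction, but we may divide it by its norm and increase the coefficient of the monomial accordingly. The output is supported on $x$ and $y$ and has the required off-diagonal entries. Its diagonal entries are at most $2^NH^{|x|-1/2}$ and $2^NH^{|y|-1/2}$.

Third, the sum of these outputs agrees with $\Xi_H^{\otimes N}$ off the diagonal, and its diagonal entry at $x$ is at most $(\frac12+4^NH^{-1/2})H^{|x|}\le H^{|x|}$. The missing part of the diagonal is supplied by multiples of $c_2^{|x|}c_1^{N-|x|}$. This proves \eqref{eq:step1}.

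Next we eliminate $\xi_H$. For $Z\subseteq\{1,\ldots,N\}$, let $X_Z$ be the tensor product with $\ketbra{1}{1}$ at the positions in $Z$ and $\Xi_2$ elsewhere. It can be obtained from the monomial $c_2^{|Z|}g_0^{N-|Z|}$. Expanding $\Xi_H=\Xi_2+(H-2)\ketbra{1}{1}$ gives
\begin{equation}
\Xi_5^{\otimes N}=(1-\epsilon)\Xi_2^{\otimes N}+\epsilon\,\Xi_H^{\otimes N}+\sum_{Z\neq\emptyset}\big(3^{|Z|}-\epsilon(H-2)^{|Z|}\big)X_Z,
\end{equation}
and all coefficients are nonnegative for $\epsilon=H^{-N}$. By \eqref{eq:adding} and \eqref{eq:step1}, there is a negligible $J'$ such that
\begin{equation}
Y_0=(1-\epsilon)g_0^N+\tfrac\epsilon2g_3^N+J'-g_1^N\in\cP.
\end{equation}
Its value at $\star$ is $-\epsilon/2$.
\end{proof}

We can now define the transformation. Let
\begin{equation}
u=\sum_ig_i+\sum_\lambda c_\lambda,\qquad D=\sum_iD_i,\qquad B=\Big(\sum_\lambda c_\lambda\Big)^2+\sum_{i=1}^3(g_i-g_0)^2.
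\end{equation}
Write $B=B_+-B_-$, where $B_-=2g_0(g_1+g_2+g_3)$, and put
\begin{equation}\label{eq:apm}
a_\pm=u\Big(B_\pm\sum_ig_i+B_\mp\sum_i\bar g_i\Big),\qquad\text{so that}\qquad a_+-a_-=uDB.
\end{equation}
After substitution, $a_+$ and $a_-$ are regular graded operators with the same weights.

\begin{proposition}\label{prop:yes}
If $t\in\cL$, then $u^na_+\gge u^na_-$ for all large $n$.
\end{proposition}
\begin{proof}
Let $Y_0$ be as in Lemma~\ref{lem:relation}, of degree $N$, and let $\bar Y_0$ be obtained from it by replacing each $g_i$ with $\bar g_i$. By Lemma~\ref{lem:cancel}(ii), $Y=Y_0-\bar Y_0\in\cP$. Also $Y(\star)=Y_0(\star)<0$. Since $Y$ vanishes under the substitution $g_i\mapsto\bar g_i$, we can write $Y=\sum_iE_iD_i$ with $E_i$ homogeneous of degree $N-1$. Put
\begin{equation}
E'_i=E_i+\tfrac14g_0^{N-2}\sum_j\big(E_j(\star)-E_i(\star)\big)D_j.
\end{equation}
By antisymmetry $\sum_iE'_iD_i=Y$. As $D_j(\star)=1$, we have $E'_i(\star)=Y(\star)/4<0$ for every $i$.

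On the standard simplex, $B$ is nonnegative and vanishes only at $\star/4$. Hence for small $\delta>0$ each of the four forms $u^{N-3}B-\delta E'_i$ is positive on the simplex. By Theorem~\ref{thm:Polya}, their products with $u^n$ have nonnegative coefficients for large $n$. Therefore
\begin{equation}
u^{n+N-3}DB=\delta u^nY+\sum_iu^n\big(u^{N-3}B-\delta E'_i\big)D_i\in\cP.\qedhere
\end{equation}
\end{proof}

\begin{proposition}\label{prop:no}
If $t\notin\cL$, then $za_+\gge za_-$ fails for every $z=(A,G)$ with $A\neq0$ and $G$ invertible.
\end{proposition}
\begin{proof}
Suppose that it holds. Graded maps commute with compression to the nonzero grades, so we may replace $z$ by its compression to the support of $A$ and assume that it is regular. Let $s$ be its width, and choose $\ell$ as in Lemma~\ref{lem:values}. The polynomials $a_\pm$ are homogeneous of degree $4$ in elements of width at most $1$, and $f_1(c_\lambda)=0$. By Proposition~\ref{prop:f} and \eqref{eq:apm}, the measure
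\begin{equation}
f_{s+4}(za_+)-f_{s+4}(za_-)=f_s(z)*(3\delta_2+\delta_4)^{*2}*(\delta_4-\delta_2)^{*2}
\end{equation}
is nonnegative. Its total mass is zero, so it vanishes. But a convolution of nonzero finitely supported signed measures on $\R_{>0}$ is nonzero, as one sees at the product of the largest points of their supports.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cL\subseteq\N$ be recursively enumerable. There are $d\in\N$ and $d\times d$ matrices $\rho_t,\rho'_t,\sigma_t$ with entries in $\Q(i)(t)$, which are positive definite density matrices for every $t\in\N$, such that the following hold.
\begin{enumerate}
\item If $t\in\cL$, then \eqref{eq:intro} holds for some channel $T$ and positive definite states $\omega,\tau$.
\item If $t\notin\cL$, then $(\rho_t,\sigma_t)\not\succcurlyeq_c(\rho'_t,\sigma_t)$.
\item $(\rho_t,\sigma_t)\succsim(\rho'_t,\sigma_t)$ for every $t\in\N$.
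\end{enumerate}
\end{theorem}
\begin{proof}
Consider first the boxes $x=\bx(a_-)$ and $y=\bx(a_+)$. Every catalyst is $\bx(z)$ for a $z$ as in Proposition~\ref{prop:no}. By Proposition~\ref{prop:duality}, $\bx(z)x\succcurlyeq\bx(z)y$ iff $za_+\gge za_-$. So there is no catalyst if $t\notin\cL$. If $t\in\cL$, then Proposition~\ref{prop:yes} shows that the positive definite box $\bx(u^n)$ is a catalyst for large $n$.

By \cite[Corollary 5.5]{BV}, $x\succsim y$ holds iff $Q_\alpha(x)\ge Q_\alpha(y)$ for all $\alpha\ge1$, where
\begin{equation}
Q_\alpha(\rho,\sigma)=\Tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha.
\end{equation}
The map $Q_\alpha\circ\bx$ is additive, multiplicative and positively homogeneous, so on our polynomials it is evaluation at a point with positive coordinates. Since $g_i\gge\bar g_i$, Proposition~\ref{prop:duality} and the monotonicity of $Q_\alpha$ show that $D\le0$ at this point. Hence $a_+-a_-=uDB\le0$ there, and $x\succsim y$.

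It remains to bring $x$ and $y$ into the stated form. Each $g_i$ is a pair $(A,F^*F)$, where $A$ is rational and diagonal and $F$ is one of the invertible matrices
\begin{equation}
\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&1\\0&2\end{bmatrix},\qquad\begin{bmatrix}(S^*)^{-1}&Sb\\0&1\end{bmatrix}.
\end{equation}
By polar decomposition, $\bx(g_i)$ is unitarily equivalent to $(FAF^*,FF^*)$, whose entries are in $\Q(i)(t)$. The coefficients of $a_\pm$ are also in this field. Thus $x$ and $y$ have entries in $\Q(i)(t)$ and sizes independent of $t$. Their corresponding components have equal traces, so normalizing them to pairs of states $(\rho,\sigma)$ and $(\rho',\sigma')$ does not affect $\succcurlyeq_c$ or $\succsim$. The catalyst can be normalized in the same way. Finally put
\begin{equation}
\rho_t=\rho\otimes\sigma',\qquad\rho'_t=\sigma\otimes\rho',\qquad\sigma_t=\sigma\otimes\sigma'.
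\end{equation}
Appending and discarding a fixed state are channels, so $(\rho_t,\sigma_t)$ is interconvertible with $(\rho,\sigma)$, and $(\rho'_t,\sigma_t)$ with $(\rho',\sigma')$.
\end{proof}

Recall that an expansion of the real field is \emph{o-minimal} if every subset of $\R$ definable in it is a finite union of points and intervals. The real exponential field is o-minimal \cite{Wilkie}. In a fixed dimension, real powers and logarithms of positive definite matrices are definable in it. Hence so is any condition built from inequalities between Petz, sandwiched, geometric, log-Euclidean or $\alpha$-$z$ divergences by means of logical connectives and quantifiers over finitely many real parameters.

\begin{corollary}\label{cor:main}
There is a $d\in\N$ such that the following hold for every $m\ge1$ and for normalized boxes $(\rho_1,\ldots,\rho_m,\sigma)$ of positive definite $d\times d$ matrices, even if the two boxes have the same $\sigma$.
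\begin{enumerate}
\item No algorithm decides $x\succcurlyeq_cy$ for boxes with entries in $\Q(i)$.
\item No computable function of such boxes bounds the dimension of the smallest catalyst whenever one exists.
\item The relation $\succcurlyeq_c$ is not definable in any o-minimal expansion of the real field.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to an undecidable $\cL$. For $m>1$, repeat the first component and use Remark~\ref{rem:pairwise}. This gives (i). The existence of a catalyst of a given dimension is a first order statement about the real field, and so it is decidable by the Tarski--Seidenberg theorem (see \cite{WCP}). Hence (ii) follows from (i). If the relation were definable in an o-minimal structure, then so would be the set of real $t$ for which $\rho_t,\rho'_t,\sigma_t$ are positive definite states that satisfy it. Then $\cL$ would be finite or cofinite, which proves (iii).
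\end{proof}

\section{Application to state discrimination}\label{sec:discrimination}

For a finite composite null hypothesis and a simple alternative, the strong converse exponent is the largest of the pairwise exponents \cite{BV}. An explicit formula is also known for compact commuting families of positive definite alternatives \cite{BV2}, and bounds for noncommuting ones are studied in \cite{FMVW}. The construction above shows that for a continuous noncommuting family, the exponent cannot be compared with a threshold algorithmically. This concerns exact comparison, and says nothing about computing approximations.

Consider testing a state $\rho$ against a family $(\sigma_\theta)_\theta$. Let $R^*(r)$ be the infimum of those $R$ for which there are tests $0\le T_n\le I$ with
\begin{equation}
\sup_\theta\Tr\sigma_\theta^{\otimes n}T_n\le2^{-rn},\qquad\Tr\rho^{\otimes n}T_n\ge2^{-Rn+o(n)}.
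\end{equation}
With $\Sigma$ and $b$ from \eqref{eq:Sigma}, take
\begin{equation}
\rho=\frac{\ketbra{b}{b}}{|\cA|},\qquad\sigma_\theta=\frac{U(\theta)^*\Sigma U(\theta)}{\Tr\Sigma},\qquad2^{r_0}=\Tr\Sigma,\qquad2^{R_0}=|\cA|.
\end{equation}
The null hypothesis is a fixed pure state. The alternative is the orbit, under a fixed torus, of a positive definite state with entries in $\Q(i)$. The numbers $2^{r_0}$ and $2^{R_0}$ are rational.

\begin{proposition}
$R^*(r_0)<R_0$ holds iff $t\in\cL$. In particular, for a suitable $\cL$ no algorithm decides this inequality.
\end{proposition}
\begin{proof}
Let $t\in\cL$, and take $\phi$ from Lemma~\ref{lem:vector}. The test $\ketbra{\phi}{\phi}$ on $N$ copies is invariant under $U(\theta)^{\otimes N}$. It accepts each $\sigma_\theta^{\otimes N}$ with probability at most $2^{-r_0N}$, and $\rho^{\otimes N}$ with probability $4\cdot2^{-R_0N}$. Use it on blocks of $N$ copies, and use $2^{-r_0}I$ on each remaining copy. This shows $R^*(r_0)\le R_0-2/N$.

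Let $t\notin\cL$, and take $\ell$ and $\beta$ from the proof of Lemma~\ref{lem:values}. By \eqref{eq:beta}, $\ketbra{\beta(\zeta)}{\beta(\zeta)}\le2^{r_0}\sigma_{\ell(\zeta)}$ almost everywhere. For any test $T_n$ the function $\langle\beta^{\otimes n},T_n\beta^{\otimes n}\rangle$ is bounded and subharmonic, so
\begin{equation}
2^{R_0n}\Tr\rho^{\otimes n}T_n=\langle b^{\otimes n},T_nb^{\otimes n}\rangle\le\int\langle\beta^{\otimes n},T_n\beta^{\otimes n}\rangle\le2^{r_0n}\sup_\theta\Tr\sigma_\theta^{\otimes n}T_n.
\end{equation}
Hence $R^*(r_0)\ge R_0$.
\end{proof}

\end{document}
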